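# Short Proofs for Weak Learners and Fast Rates of Convergence in Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Two theorems of Mannor and Meir on boosting are revisited. The first states that a labelling of the line with at most $k$ constant pieces can be predicted by a threshold with accuracy $1/2+1/(4k)$, under any distribution. We prove it by adding the accuracies of two explicit classifiers. The second is a fast generalization bound for convex combinations of classifiers, whose proof was deferred in the original paper. We give a complete proof based on expanding a product, which requires no discrete approximation of the convex hull. Both theorems are obtained in a slightly stronger form.

## 1 Introduction

The margin analysis of boosting [12] has two parts. Weak classifiers that consistently improve on random guessing can be combined to give large margins on the sample, and large margins imply a small generalization error. Mannor and Meir [9] contributed a main theorem to each part. We prove both.

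Their Theorem 1 supplies a weak learner on the line. It is proved by replacing intervals with weighted points, applying a lemma on finite samples which distinguishes several cases, and moving the resulting threshold to the end of an interval. The simplest earlier argument we know is that of Alon *et al.* [1], for $m$ weighted points. They form the signed correlations of all thresholds with the labels, observe that two consecutive ones differ by at least $2/m$, select one of large absolute value, and orient it according to its sign. A related textbook construction writes the labelling as a vote of thresholds placed at all of its jumps (Chapter 10 of [13]). The proof in Section 2 starts, like those of [1] and [9], from a heavy piece, and its two classifiers already occur in the last case of Lemma 1 in [9]. The simplification is that adding their accuracies proves the whole theorem. No reduction to finite sets, signed sums or case analysis remain.

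Their Theorem 2 bounds the generalization error by slightly more than an empirical margin cost, plus a term of order $(\log m)/m$. Only a plan of proof is given in [9]: discretize the convex hull as in Mason *et al.* [10], then apply the relative deviation inequality of Bartlett and Lugosi [2]. More recently, Høgsgaard and Larsen [7] derived a fast margin bound, with extra $\log\log$ factors, from a covering theorem of Rudelson and Vershynin. Høgsgaard [6] removed these factors when the empirical margin error is zero, by counting only configurations in which no point falls inside the margin. A related $\varepsilon$-net theorem appears in [3]. In Section 3 we show that a product expansion extends Høgsgaard's count to arbitrary empirical error, and we deduce Theorem 2.

## 2 A Direct Construction of the Weak Learner

A linear classifier on the line has the form $\mathrm{sgn}(ax-\tau)$. Its *accuracy* is the probability that it agrees with the label. In what follows, intervals may be of any type, the distribution may have atoms, and the value assigned to $\mathrm{sgn}(0)$ is immaterial.

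**Theorem 1** *Let $f:\mathbb R\to\{\pm1\}$ be constant on each of at most $k$ intervals which partition $\mathbb R$, and let $\mu$ be a probability measure on $\mathbb R$. For every $\gamma<1/(2k)$, and in particular for $\gamma=1/(4k)$, there are $a,\tau\in\mathbb R$ such that*

$$\mu\{x: f(x)\,\mathrm{sgn}(ax-\tau)=1\}\ \ge\ \tfrac12+\gamma .$$

**Proof** One of the intervals has mass at least $1/k$, so it contains a compact interval $[u,v]$ of mass greater than $2\gamma$. Let $y$ be the value of $f$ there. For $\epsilon>0$, the classifiers

$$\mathrm{sgn}\big(y(x-u+\epsilon)\big)\qquad\text{and}\qquad \mathrm{sgn}\big(y(v+\epsilon-x)\big) \tag{1}$$

are both correct on $[u,v]$. Outside $[u-\epsilon,v+\epsilon]$ they are opposite, so exactly one is correct at each point. Their accuracies therefore add up to at least

$$2\mu[u,v]+1-\mu[u-\epsilon,v+\epsilon].$$

As $\epsilon\to0$ this tends to $1+\mu[u,v]>1+2\gamma$. Hence for small $\epsilon$ one of the two has accuracy above $1/2+\gamma$. ∎

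**Remark 1** The same pair proves the finite-sample lemma of [9]. Given $m$ distinct labelled points in $\mathbb R^d$ with weights summing to one, project them injectively onto a line. Let $u=v$ be the image of the heaviest point, and take $\epsilon$ smaller than all distances between images. The accuracies of (1) add up to at least $1+1/m$, so one classifier has error at most $1/2-1/(2m)$. This is the constant found in [1].

**Remark 2** For odd $k$, Theorem 1 fails for every $\gamma>1/(2k)$. Indeed, a threshold classifies at most $(k+1)/2$ of $k$ alternately labelled points correctly.

## 3 Fast Convergence Rates

Let $S=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, be drawn independently from a distribution $D$ on $\mathcal X\times\{\pm1\}$. We write $\mathbf P_S$ and $\mathbf E_S$ for sample averages and $I(\cdot)$ for an indicator. Let $H$ be a class of functions from $\mathcal X$ to $[-1,1]$ of pseudo-dimension at most $d$, where $1\le d\le m$, and let $\mathrm{co}(H)$ be its convex hull. Throughout, $0<\delta<1$, logarithms are natural, and suprema are assumed measurable, as usual.

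**Definition 1** ([10]) *A family of costs $\{C_N\}$ is $B$-admissible if for each $N$ there is a function $\Psi_N$, with values in an interval of length at most $B$, such that*

$$I(u<0)\ \le\ g_N(u):=\mathbf E\,\Psi_N\Big(\frac1N\sum_{i=1}^N Z_i\Big)\ \le\ C_N(u),\qquad -1\le u\le1,$$

*where the $Z_i\in\{\pm1\}$ are independent with mean $u$.*

We may assume $B\ge1$. The left side is written $\mathrm{sgn}(-u)$ in [9]. It must be read as a zero-one step, since otherwise the cost $1-2u$ would be admissible and would give a negative bound on a probability.

We use two classical facts about a family $G\subseteq\{\pm1\}^n$ of VC dimension at most $d$. The first is Sauer's lemma [11], $|G|\le\sum_{j\le d}\binom nj$. The second is Dudley's bound ([5]; see Section 8.3 of [14]): for independent uniform signs $\sigma_i$ and an absolute constant $c\ge1$,

$$\mathbf E\max_{g\in G}\sum_{i=1}^n\sigma_ig_i\le c\sqrt{dn}. \tag{2}$$

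The fast rate comes from Lemma 1 below, whose proof uses neither fact.

**Definition 2** *Let $\mathcal G$ be a nonempty family of pairs $(E,F)$ of events with $E\subseteq F$. A pattern of $\mathcal G$ on $z_1,\dots,z_n$ is a set $\{i:z_i\in E\}$ arising from a pair for which no $z_i$ lies in $F\setminus E$.*

**Lemma 1** *Suppose $\mathcal G$ has at most $M$ patterns on any sequence of at most $m$ points, and put $\Lambda=\log(3mM/\delta)$. With probability at least $1-\delta$, for all $(E,F)\in\mathcal G$ and all $\alpha>0$,*

$$\mathbf P_D(E)\le(1+\alpha)\mathbf P_S(F)+\Big(2+\frac1\alpha\Big)\frac{2\Lambda}m ,$$

*and the same inequality holds with $D$ and $S$ interchanged.*

**Proof** Let $(U,V)$ stand either for $(F^c,E)$ throughout, or for $(E,F^c)$ throughout. We claim that for $0<p<1$,

$$\mathbf E\,\sup_{\mathcal G}\ \prod_{i=1}^m\Big(1-p+p\,I(z_i\in U)+p\,\mathbf P_D(V)\Big)\le M. \tag{3}$$

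Let $z_1',\dots,z_m'$ be an independent second sample, with law $\mathbf P'$. The product expands as

$$\sum_{J\subseteq\{1,\dots,m\}}p^{|J|}(1-p)^{m-|J|}\sum_{A\subseteq J}\mathbf P'\big[z_i\in U\text{ for }i\in A,\ \ z_i'\in V\text{ for }i\in J\setminus A\big].$$

Bound each event by the event that *some* pair in $\mathcal G$ satisfies it, and take the expectation over $S$. No index occurs both with and without a prime, so the primes may now be erased. The inner sum becomes the expected number of patterns on $(z_i)_{i\in J}$, which is at most $M$. The outer weights add up to one, proving (3).

By Markov's inequality and a union bound, with probability at least $1-\delta$ the supremum in (3) is at most $e^\Lambda$ for both choices of $(U,V)$ and all $p=1/q$, $q=2,\dots,m+1$. The $i$th factor equals $1+(a_i-b_i)/q$, where $(a_i,b_i)$ is $(\mathbf P_D(E),I(z_i\in F))$ for the first choice and $(I(z_i\in E),\mathbf P_D(F))$ for the second. Take logarithms, and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ together with $(a_i-b_i)^2\le a_i+b_i$. The averages $\bar a,\bar b$ then satisfy

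$$\bar a\le\frac{q+1}{q-1}\,\bar b+\frac{q^2}{q-1}\,\frac\Lambda m .$$

For $q=1+\lceil2/\alpha\rceil$ the two coefficients are at most $1+\alpha$ and $4+2/\alpha$, as required. If this $q$ exceeds $m+1$, then $2/\alpha>m$, and the claimed bound is trivial because $\Lambda\ge1$. ∎

The next lemma is the counting argument of [6], adapted to real-valued $H$. Its use of (2) to limit shattering also appears in [7], following [8].

**Lemma 2** *Fix $a\in\mathbb R$ and $0<\kappa\le1$, and put $K=4c^2d/\kappa^2$. The pairs $(\{yf(x)\le a\},\{yf(x)<a+\kappa\})$, $f\in\mathrm{co}(H)$, have at most $(em/d)^K$ patterns on any sequence of at most $m$ points.*

**Proof** Suppose the patterns shatter $n$ indices, numbered $1,\dots,n$. For every $\sigma\in\{\pm1\}^n$, some $f$ satisfies $\sigma_i(y_if(x_i)-a-\kappa/2)\ge\kappa/2$ for all $i\le n$. Summing over $i$ and averaging over $\sigma$ gives

$$\frac{n\kappa}2\le\mathbf E\sup_{f\in\mathrm{co}(H)}\sum_i\sigma_iy_if(x_i)=\mathbf E\sup_{h\in H}\sum_i\sigma_ih(x_i)\le c\sqrt{dn}.$$

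For the last step, write $h=\frac12\int_{-1}^1h_r\,dr$ with $h_r=2I(h>r)-1$, and apply (2) for each fixed $r$ to $\{h_r:h\in H\}$, which has VC dimension at most $d$. Thus $n\le K$. By Sauer's lemma the number of patterns is at most

$$\sum_{j\le K}\binom mj\le(m/d)^K(1+d/m)^m\le(em/d)^K.\qquad ∎$$

**Theorem 2** *Let $\{C_N\}$ be $B$-admissible, $B\ge1$, and fix $N$. With probability at least $1-\delta$, every $f\in\mathrm{co}(H)$ and every $\alpha>0$ satisfy*

$$\mathbf P_D[Yf(X)\le0]\le(1+\alpha)\,\mathbf E_S[C_N(Yf(X))]+O\left(\frac{B^2Nd\log(em/d)+\log(1/\delta)}{m\alpha/(1+2\alpha)}\right),$$

*where the implied constant is absolute.*

This contains Theorem 2 of [9]. There $B$ is treated as a constant, $m$ is large, and the nonnegative empirical cost carries the larger factor $(1+\alpha)/(1-\alpha\beta_N)$, for $0<\alpha<1/\beta_N$. The additional upper bound on $C_N$ which defines $\beta_N$ is not needed.

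**Proof** We first check that the cost cannot fall quickly to the right of zero. Since $g_N$ is a polynomial, $g_N(0)\ge1$ by continuity. The law of $(Z_i)$ with mean $u$ has density $R=\prod_i(1+uZ_i)$ with respect to the law with mean zero. For $0\le u\le1/\sqrt N$, the Cauchy–Schwarz inequality under the latter law gives

$$|g_N(u)-g_N(0)|=|\mathrm{Cov}(\Psi_N,R)|\le\frac B2\sqrt{(1+u^2)^N-1}\le B\sqrt N\,u .$$

(This is the Hammersley–Chapman–Robbins argument.) Put $\theta=1/(6B\sqrt N)$, and rescale the margin as $t=yf(x)/\theta$. Then $C_N(\theta t)\ge1-t/6$ for $0\le t\le3$. The function

$$\phi(t)=\tfrac12I(t<1)+\tfrac12I(t<3)-\tfrac t4\,I(0<t<1)$$

equals $1$ for $t\le 0$, $1-t/4$ on $(0,1)$, $1/2$ on $[1,3)$, and $0$ afterwards. Hence

$$\tfrac12I(t<3)\le\phi(t)\le C_N(\theta t). \tag{4}$$

For each $s\in\{1,\frac12,\frac14,\dots\}$, apply Lemma 1 with $s\delta/2$ in place of $\delta$ to the family of pairs

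$$(\{t\le0\},\{t<1\}),\qquad(\{t\le2\},\{t<3\}),\qquad(\{s\le t\le1\},\{0<t<2\}),$$

where $f$ ranges over $\mathrm{co}(H)$. The failure probabilities add up to $\delta$. Lemma 2 counts patterns of the first two kinds. For a pattern of the third kind no value $t_i$ lies in $(0,s)$ or $(1,2)$, so the pattern is the difference $\{i:t_i\le1\}\setminus\{i:t_i\le0\}$ of two sets counted by Lemma 2. We may therefore take $M=3(em/d)^{8c^2d/(s\theta)^2}$. Since $\log(em)\le d\log(em/d)$, this gives $2\Lambda/m\le\Delta/(4s^2)$, where

$$\Delta=c_1\,\frac{B^2Nd\log(em/d)+\log(1/\delta)}m$$

and $c_1$ is an absolute constant. Thus, with probability at least $1-\delta$, for all $f$, all $\rho>0$ and all $0<s\le1$,

$$\mathbf P_D[t\le0]\le(1+\rho)\mathbf P_S[t<1]+(2+1/\rho)\Delta, \tag{5}$$

$$\mathbf P_D[t\le2]\le(1+\rho)\mathbf P_S[t<3]+(2+1/\rho)\Delta, \tag{6}$$

$$\mathbf P_S[s\le t\le1]\le2\,\mathbf P_D[0<t<2]+3\Delta/s^2. \tag{7}$$

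Here (5) and (6) come from $s=1$. For (7), round $s$ down to a power of two and use the interchanged form of Lemma 1 with $\alpha=1$.

Now $\mathbf E_S[t\,I(0<t<1)]=\int_0^1\mathbf P_S[s\le t<1]\,ds$. Bounding the integrand by $\mathbf P_S[t<3]$ for $s\le\rho$, and by (7) for $s>\rho$, yields

$$\mathbf E_S[t\,I(0<t<1)]\le\rho\,\mathbf P_S[t<3]+2\,\mathbf P_D[0<t<2]+3\Delta/\rho. \tag{8}$$

Add (5), (6) and (8) with weights $\frac12,\frac12,\frac14$. The term $\frac12\mathbf P_D[0<t<2]$ on the right is cancelled by the left side of (6), leaving

$$\mathbf P_D[t\le0]\le\mathbf E_S[\phi(t)]+\frac{5\rho}4\,\mathbf P_S[t<3]+\Big(2+\frac7{4\rho}\Big)\Delta .$$

Take $\rho=2\alpha/5$. By (4), the right side is at most $(1+\alpha)\mathbf E_S[C_N(Yf(X))]+(2+5/\alpha)\Delta$. ∎

**Remark 3** Replacing $\delta$ by $\delta/(N(N+1))$ makes the bound hold for all $N$ at once, and changes only the constant. No Lipschitz condition is imposed on $\Psi_N$, and admissibility is used only for binary $Z_i$, even though $H$ is real-valued. Moreover, $\Psi_N$ may change sign, as Definition 1 permits. Relative deviation inequalities for nonnegative functions do not apply directly to such a $\Psi_N$.

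## 4 Discussion

The weak learning theorem rests on one observation: two classifiers which are both correct on a set, and opposite elsewhere, beat random guessing on average by half the mass of that set. Compared with [9], this removes the auxiliary lemma and the passage from intervals to points and back. Compared with [1], whose argument is already brief and uses the same heavy piece, the saving is smaller. The correlations and the choice of sign disappear, and arbitrary measures are handled in the same step.

For the generalization bound, inequality (3) takes the place of both the discretization of the convex hull and the cited relative deviation inequality. Products of this form are familiar from the work of Catoni [4] and from confidence bounds based on betting [15], and the idea of keeping all counted points outside the margin is taken from [6]. We are not aware of an earlier use of the expansion that joins the two.
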